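# On the Benefits of Unequal Received Powers in Random Access IoT Networks: Worst-Case Throughput and Sharp Thresholds Against Time Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study slotted random access from any number of nodes to one receiver. The nodes may be the sensors or the aggregators of an IoT network. Their mean received powers and their demands are arbitrary, and their access probabilities may depend on both.

First, let the nodes share a fading law whose density in decibels is log-concave. Let the receiver use capture with SINR threshold $\gamma\ge1$, successive interference cancellation (SIC), or joint decoding. For Poisson populations, we prove that the throughput region of every geometry contains the region obtained by lowering all mean powers to the weakest one. For $K$ nodes, under a unimodality condition, we find the largest sum throughput that can be guaranteed for all geometries and traffic splits.

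Second, consider a receiver without cancellation, any $\gamma>0$, and Rayleigh fading with arbitrary node-dependent shadowing drawn afresh in each slot. We prove that the throughput region contains the time sharing region scaled by $\min\{1,(1+1/\gamma)(1-1/K)^{K-1}\}$, and that this factor is sharp.

It follows that, under Rayleigh fading, random access can stabilize all i.i.d. traffic strictly inside the time sharing region, for every $K$ and every geometry, if and only if $\gamma\le1/(e-1)$. With SIC and no noise, the corresponding threshold is approximately $1.49$.

## I. Introduction

Data collection in the Internet of Things (IoT) often takes two hops. Sensors report to aggregators, which queue the packets and forward them to a sink. Random access is attractive on both hops because it needs no schedule. A designer must then know how much throughput is given up, and how the answer depends on the number and the locations of the nodes.

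Pappas, Dimitriou and Chen [1] analyzed such a network with two aggregators, Rayleigh fading and multi-packet reception (MPR). They observed that random access beats time sharing at SINR threshold $0.5$ and loses to it at $1.2$. This is the two-user phase transition of Naware, Mergen and Tong [2]. Under Rayleigh fading it occurs at threshold one, wherever the two nodes are placed [3]. The work in [1] is motivated by scalability, and it names more aggregators and SIC as future directions. We ask what becomes of this transition in a network of arbitrary size and geometry.

For three or more interacting queues, no explicit description of the stability region is known in general. Dominant systems give inner bounds [4], and a mean field approximation is asymptotically exact for the collision channel [5]. The work in [6] gives explicit regions under Rayleigh capture for two links and for symmetric networks. Capture and SIC with identically distributed powers are studied in [7]–[9], and throughput optimization under Rayleigh fading in [10], [11]. The closest result for arbitrary locations is due to Jones and Modiano [12], who bound the age of information under Rayleigh capture with location-dependent access probabilities.

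It has long been observed that a spread of powers can raise the total throughput [7]. That observation guarantees nothing to an individual node, since the strong nodes may take all of the gain.

### A. Contributions

We give guarantees that hold for every geometry and every division of the traffic.

1. We treat capture with $\gamma\ge1$, SIC and joint decoding, under any common fading law that is log-concave in decibels. For Poisson populations, equalizing the mean powers down to the weakest one never adds a rate vector to the throughput region. For $K$ nodes, equal powers give the smallest guaranteed sum throughput, under a unimodality condition (Theorem III.1).
2. The receiver of [1] has no cancellation, and for $\gamma<1$ unequal powers can be harmful. We find its exact worst case relative to time sharing for every $K$ and $\gamma$. This holds for Rayleigh fading with noise and arbitrary per-slot shadowing (Theorem III.2).
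3. Under Rayleigh fading, we obtain the sharp thresholds below which random access supports the time sharing region for all $K$: $1/(e-1)$ without cancellation, and about $1.49$ with SIC and no noise. These thresholds are sharp for the actual interacting queues (Theorem III.3 and Corollary V.1).

Section II gives the model and Section III the main results. Section IV develops the tools, and Section V applies them. Section VI evaluates the formulas, and Section VII concludes.

## II. System Model

### A. Network Layer Model

There are $K\ge2$ nodes and one receiver. In each slot, node $i$ transmits with probability $\alpha_i$ if it has a packet. Failed packets are retransmitted. The two hops in [1] use separate bands, so each aggregator with its sensors, and the sink with its aggregators, is an instance of this model.

Let $s_i(\alpha)$ be the success probability of a packet from node $i$ when all nodes are saturated. The throughput of node $i$ is $T_i(\alpha)=\alpha_is_i(\alpha)$, and $p_i=s_i(0)>0$ is its success probability when it transmits alone. The *throughput region* and the *time sharing region* are

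$$\mathcal R=\{w\ge0:\ w\le T(\alpha)\text{ for some }\alpha\in[0,1]^K\},\qquad \mathcal S=\Big\{w\ge0:\ \sum_i w_i/p_i\le1\Big\}.$$

Both sets are compact.

For large sensor populations we also use the *Poisson model*. Here $i$ indexes a class of sensors that sends an independent Poisson number of packets per slot, with mean $a_i$. Its throughput is $a_is_i^P(a)$, where $s_i^P(a)$ is the success probability of an added class-$i$ packet. The corresponding region, over all $a\in\mathbb R_+^K$, is denoted by $\mathcal P$.

Buffered nodes have infinite first-in-first-out queues, initially empty. Arrivals join at the end of a slot. The arrival vectors are i.i.d. over slots and independent of the access and channel variables. Their components $A_i$ have means $\lambda_i$ and may be correlated, as in [1]. The system is *stable* if the laws of the queue length vector are tight.

### B. Physical Layer Model

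Received powers are independent across packets and slots. Let $x_1>\dots>x_n$ be the powers in a slot, $\eta\ge0$ the noise power, and $I_j=\eta+\sum_{l>j}x_l$. Ties have probability zero in all our theorems. We consider three receivers.

- The *SINR receiver* of [1] decodes packet $j$ if $x_j\ge\gamma(\eta+\sum_{l\ne j}x_l)$. For $\gamma\ge1$ we call it the *capture receiver*.
- The *SIC receiver* decodes the $s$ strongest packets, where $s$ is maximal subject to $x_j\ge\gamma I_j$ for all $j\le s$.
- The *joint decoder* decodes the $s$ strongest packets, where $s$ is maximal subject to $x_j+\dots+x_s\ge((1+\gamma)^{s-j+1}-1)I_s$ for all $j\le s$. These are the Gaussian multiple access inequalities at common rate $\log(1+\gamma)$.

More generally, a receiver is any measurable rule that selects the decoded packets from the ordered powers. Two properties will matter.

- **(R1)** Removing a packet does not cause another packet to be lost.
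- **(R2)** For every $r\le n$, multiplying the $r$ strongest powers by a common factor greater than one does not reduce the number of decoded packets.

All three receivers satisfy (R1). SIC and joint decoding satisfy (R2) for every $\gamma$, because the amplification preserves each defining inequality. The capture receiver satisfies (R2) because it can decode only the strongest packet. The SINR receiver with $\gamma<1$ violates (R2).

We use two fading models.

- **(F1)** Node $i$ has power $g_iH_i$, where $g_i>0$ is constant, the $H_i$ are identically distributed, and $\log H_i$ has a log-concave density. This includes Rayleigh, Nakagami, Weibull and log-normal fading, and independent products of these.
- **(F2)** Node $i$ has power $G_iE_i$, where $E_i$ is a unit exponential and the independent gain $G_i>0$ has an arbitrary law $\nu_i$. Constant gains give the model of [1].

For a reference gain $g_0$ in (F1), let $t(n)$ be the mean number of decoded packets when $n$ packets with gain $g_0$ are sent. We assume $t(1)>0$ and put

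$$S_k(\beta)=\mathbb E\,t(\mathrm{Bin}(k,\beta)),\qquad C_k=\max_{0\le\beta\le1}S_k(\beta),$$

$$S(A)=\mathbb E\,t(\mathrm{Poisson}(A)),\qquad C_\infty=\sup_{A>0}S(A).$$

## III. Throughput and Stability Analysis

### A. Throughput Analysis

**Theorem III.1.** *Assume (R1), (R2) and (F1), with $g_i\ge g_0$ for all $i$.*

*(a) In the Poisson model, $\mathcal P(g_1,\dots,g_K)\supseteq\mathcal P(g_0,\dots,g_0)$.*

*(b) If $w\ge0$ and $\sum_iw_i\le S(A)$ for some $A>0$, then $\mathcal R$ contains the vector with components $\big(w_i-e^Aw_i^2/(2t(1))\big)^+$.*

*(c) If the sequence $t(n)$ is unimodal, then*

$$\mathcal R\supseteq\Big\{w\ge0:\ \sum_iw_i\le\min\{t(1),C_K\}\Big\}.$$

*When all gains equal $g_0$, this constant cannot be increased.*

Part (b) shows that many low-rate sensors attain the Poisson guarantee up to a vanishing relative error, uniformly over their locations.

For the SINR receiver, define

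$$\gamma_K=\frac1{\big(\frac K{K-1}\big)^{K-1}-1},\qquad \kappa_K(\gamma)=\min\Big\{1,\ \frac{1+\gamma}{\gamma}\Big(1-\frac1K\Big)^{K-1}\Big\}.$$

Thus $\kappa_K(\gamma)=1$ exactly when $\gamma\le\gamma_K$, and $\gamma_K$ decreases from $\gamma_2=1$ to $1/(e-1)$.

**Theorem III.2.** *For the SINR receiver under (F2), with any $\gamma>0$ and $\eta\ge0$,*

$$\mathcal R\supseteq\kappa_K(\gamma)\,\mathcal S.$$

*When the gains are equal constants, this factor cannot be increased.*

Both theorems are proved in Section V.

**Remark 1.** Theorem III.1 fails for general fading laws. Take capture with $\gamma=2$ and $\eta=0$, and let $H_i$ be uniform on $\{1,2\}$. Two nodes with equal gains attain $(1/3,1/3)$. With gains $(3/2,1)$ we have $T_1=\alpha_1(1-\frac34\alpha_2)$ and $T_2=\alpha_2(1-\alpha_1)$. Cauchy–Schwarz gives $\sqrt{T_1}+\sqrt{3T_2/4}\le1$, which excludes that point.

**Remark 2.** Without fading, no $\gamma>0$ gives $\mathcal R\supseteq\mathcal S$ for all networks with the SINR receiver. Take $\eta=0$, one node of power $1$, and $n>2/\gamma^2$ nodes of power $\gamma/2$. The rates $(1-\varepsilon,\varepsilon/n,\dots,\varepsilon/n)$ force each weak node to transmit with probability at least $1/n$. The strong node then gets at most $1-n^{-n}$, which is too little for small $\varepsilon$.

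### B. Stability and Delay at the Aggregators

**Theorem III.3.** *Assume (R1).*

*(a) If $\lambda_i<T_i(\alpha)$ for all $i$, the system is stable. Queue $i$ is pathwise no longer than an isolated queue with the same arrivals and i.i.d. Bernoulli service of rate $T_i(\alpha)$. If $\lambda_i>0$ and $\mathbb EA_i^2<\infty$, its long-run mean delay is at most*

$$\frac{\mathbb EA_i^2+\lambda_i-2\lambda_i^2}{2\lambda_i\,(T_i(\alpha)-\lambda_i)}.$$

*(b) Assume (F1) with all gains equal to $g_0$, and suppose $t(n)\to0$. Fix $\lambda>C_\infty$, and give the nodes independent Bernoulli arrivals of rate $\lambda/K$. For all sufficiently large $K$, no access vector makes the system stable.*

*Proof.* See Appendix A. ∎

**Remark 3.** Randomized time sharing gives each slot to node $i$ with a fixed probability $\theta_i$. If $\mathcal R\supseteq\mathcal S$, one can choose $\alpha$ with $T_i(\alpha)\ge\theta_ip_i$ for all $i$. By the coupling in Appendix A, every queue is then stochastically no longer than under that schedule.

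## IV. Preliminary Analysis

### A. Comparison with equal powers

**Lemma IV.1.** *Assume (R2) and (F1). If $n$ packets are sent with gains at least $g_0$, the mean number decoded is at least $t(n)$.*

*Proof.* See Appendix B. It uses a transposition argument of the kind developed in [13]. ∎

### B. From total throughput to individual rates

The next lemma is an application of the Leray–Schauder alternative [14]. We include its short proof.

**Lemma IV.2.** *Let $U$ be a bounded, relatively open subset of $\mathbb R_+^K$ that contains $0$. Let $s_1,\dots,s_K$ be continuous and positive on $\overline U$, and suppose $\sum_ia_is_i(a)\ge\kappa$ on the relative boundary $\partial U$. Then, for every $w\ge0$ with $\sum_iw_i<\kappa$, some $a\in U$ satisfies $a_is_i(a)=w_i$ for all $i$.*

*Proof.* Put $\Phi_i=w_i/s_i$, and let $Z$ be the set of $a\in\overline U$ with $a=h\Phi(a)$ for some $h\in[0,1]$. This set is compact, and it misses $\partial U$ because $\sum_ia_is_i(a)<\kappa$ on $Z$.

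Choose a continuous $\chi:\mathbb R_+^K\to[0,1]$ equal to one on $Z$ and to zero outside $U$. The map $\chi\Phi$, extended by zero, is continuous and bounded. By Brouwer's theorem it has a fixed point $a$. If $a\notin U$, then $a=0\in U$, which is impossible. Hence $a\in Z$, so $\chi(a)=1$ and $a=\Phi(a)$. ∎

### C. The lowest point of congestion

Let $\mathcal N$ be a compact, path-connected metric space of received power laws, called *types*. A *configuration* consists of $k\le K$ nodes with types $\nu\in\mathcal N^k$ and access vector $\alpha$. We assume that its total throughput $F(\alpha,\nu)$ is continuous. It is affine in each $\alpha_j$, and we write $\partial_j=\partial/\partial\alpha_j$.

Fix $\kappa>0$ strictly below the minimum, over all types, of the success probability of a lone packet. For $\nu\in\mathcal N^K$, put

$$U_\nu=\{\alpha\in[0,1]^K:\ F(\beta,\nu)<\kappa\text{ for all }0\le\beta\le\alpha\}.$$

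All coordinates are bounded away from one on $U_\nu$. Hence $U_\nu$ is relatively open in $\mathbb R_+^K$, and all success probabilities are positive on its closure.

**Lemma IV.3.** *At least one of the following holds.*

*(i) For every $\nu\in\mathcal N^K$, $F(\cdot,\nu)=\kappa$ on $\partial U_\nu$.*

*(ii) Some configuration with $2\le k\le K$ and $\alpha\in(0,1)^k$ has $F<\kappa$ and $\partial_jF=0$ for all $j$. Moreover, after any one coordinate $\alpha_n$ is set to zero, $\partial_jF>0$ for all $j\ne n$, and $\partial_nF\ge0$ whichever type is assigned to node $n$.*

*Proof.* See Appendix C. ∎

## V. Worst-Case Throughput and Explicit Thresholds

### A. Proof of Theorem III.1

*Part (a).* Condition on the numbers of packets sent and apply Lemma IV.1. This gives

$$\sum_ia_is_i^P(a)\ge S\Big(\sum_ia_i\Big).$$

Apply Lemma IV.2 with $U=\{a\ge0:\sum_ia_i<A\}$. Together with compactness, it shows that every $w$ with $\sum_iw_i\le S(A)$ is attained exactly by some $a$ with $\sum_ia_i\le A$. With all gains equal to $g_0$, the total throughput is exactly $S(\sum_ia_i)$. This proves (a).

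*Part (b).* Take this $a$ and put $\alpha_i=1-e^{-a_i}$. By (R1), and by Lemma IV.1 with $n=1$,

$$s_i(\alpha)\ge s_i^P(a)\ge e^{-A}t(1).$$

Therefore

$$T_i(\alpha)\ge\Big(a_i-\frac{a_i^2}2\Big)s_i^P(a)=w_i-\frac{w_i^2}{2s_i^P(a)}\ge w_i-\frac{e^Aw_i^2}{2t(1)}.$$

*Part (c).* Up to a mode of $t$, we have $C_k=t(k)$. Beyond that mode, let $\beta$ maximize $S_k$. If $\beta<1$, then $S_k'(\beta)=0$, so

$$C_k=S_{k-1}(\beta)+\frac\beta kS_k'(\beta)\le C_{k-1}.$$

If $\beta=1$, then $C_k=t(k)\le t(k-1)\le C_{k-1}$. Thus $C_k$ is unimodal, and

$$C_k\ge\min\{t(1),C_K\}\qquad(k\le K).\tag{1}$$

Fix $0<\kappa<\min\{t(1),C_K\}$ and apply Lemma IV.3 with the single type of gain $g_0$. Suppose (ii) holds. Fix $i\ne j$ and all coordinates other than these two. By symmetry, one affine function $h$ satisfies $\partial_iF=h(\alpha_j)$ and $\partial_jF=h(\alpha_i)$. Both values are zero and $h(0)>0$, so $\alpha_i=\alpha_j$.

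The common value $\beta$ is therefore a zero of

$$S_k'(\beta)=k(1-\beta)^{k-1}\sum_{n=0}^{k-1}\binom{k-1}{n}\big(t(n+1)-t(n)\big)\Big(\frac\beta{1-\beta}\Big)^n.$$

The first coefficient is positive, and the coefficients change sign at most once. By Descartes' rule, $\beta$ is the only zero in $(0,1)$ and is simple, so it maximizes $S_k$. Then $C_k=F<\kappa$, contrary to (1).

So (i) holds. By Lemma IV.1, the total throughput with the actual gains is at least $F$, and hence at least $\kappa$ on $\partial U_\nu$. Lemma IV.2 and the closedness of $\mathcal R$ give the inclusion.

For sharpness, let all gains be $g_0$. One node cannot obtain more than $t(1)$. By (R1), a node with the smallest access probability $\beta$ obtains at most $S_K(\beta)/K\le C_K/K$. ∎

**Remark 4.** For capture with $\eta=0$, unimodality is automatic. Here $t$ does not depend on $g_0$. Apply Lemma IV.1 to $n\ge1$ packets of gain one and a packet of gain $g_0\to0$. The limit gives $t(n)\ge t(n+1)$. Hence $\mathcal R\supseteq C_K\mathcal S$ for every fading law in (F1), and the factor is sharp.

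### B. Proof of Theorem III.2

Put

$$\varphi_j(y)=1-\alpha_j\,\mathbb E\frac{\gamma G_j}{y+\gamma G_j}.$$

Averaging over the exponential variables gives

$$s_i(\alpha)=\mathbb E\Big[e^{-\gamma\eta/G_i}\prod_{j\ne i}\varphi_j(G_i)\Big].\tag{2}$$

The exponential and the product are both nondecreasing in $G_i$. By Chebyshev's association inequality, $s_i$ is at least $p_i$ times its value without noise. We may therefore take $\eta=0$ and $p_i=1$.

Clipping the gains to $[1/L,L]$ changes $T$ by an amount that tends to zero, uniformly in $\alpha$, as $L\to\infty$. By compactness, we may also assume that all gains lie in a compact interval $I\subset(0,\infty)$.

The following lemma takes the place of Lemma IV.1.

**Lemma V.1.** *Let $K\ge3$, $\gamma=\gamma_K$ and $\eta=0$. Consider at most $K-1$ nodes under (F2), with gains in $[g_*,1]$ for some $g_*>0$, and an SINR receiver. Let $M(y)$ be the change in total throughput caused by an added node that has constant gain $y$ and always transmits. If $M\ge0$ on $[g_*,1]$ and $M(1)=0$, then the total throughput of the original nodes is at least one.*

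*Proof.* See Appendix D. ∎

*The case $\gamma=\gamma_K$.* Apply Lemma IV.3 with $\kappa<1$, taking as types all gain laws on $I$ with the weak topology. For $K=2$ we have $F=\alpha_1+\alpha_2-\alpha_1\alpha_2$, so (ii) is impossible.

For $K\ge3$, suppose (ii) holds. Rescale the gains so that the largest point in the union of the supports is $1$, and choose a node $n$ whose support contains it. Define $M$ for the other nodes. Then $M\ge0$ on $I$, and

$$\int M\,d\nu_n=\partial_nF=0.$$

Continuity gives $M(1)=0$. Since $\partial_nF=0$, removing node $n$ leaves $F$ unchanged. Lemma V.1 now gives $F\ge1$, a contradiction.

Thus (i) holds for every $\kappa<1$, and Lemma IV.2 gives $\mathcal R\supseteq\mathcal S$.

*Other thresholds.* The case $\gamma<\gamma_K$ follows by monotonicity in $\gamma$. For $\gamma>\gamma_K$, put

$$c=\frac\gamma{1+\gamma},\qquad c'=\frac{\gamma_K}{1+\gamma_K}=\Big(1-\frac1K\Big)^{K-1},\qquad b=\frac{1-c}{1-c'}\in(0,1).$$

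Concavity of $r^b$ gives $c'+(1-c')r^b\le c+(1-c)r$. With $r=G_i/G_j$, this is equivalent to

$$\frac{c'}c\cdot\frac{\gamma G_j}{G_i+\gamma G_j}\le\frac{\gamma_KG_j^b}{G_i^b+\gamma_KG_j^b}.$$

Given $w\in\mathcal S$, choose $\alpha'$ that supports $w$ in the network with threshold $\gamma_K$ and gains $G_i^b$. By (2), the vector $(c'/c)\alpha'$ supports $(c'/c)w=\kappa_K(\gamma)w$ in the original network.

*Sharpness.* One node cannot exceed $p_i$. With equal constant gains, a node with the smallest access probability $\beta$ obtains at most $p_i\beta(1-c\beta)^{K-1}\le p_ic'/(cK)$. ∎

### C. Thresholds against time sharing

Consider SIC with Rayleigh fading, $\eta=0$ and $\gamma\ge1$, and put $z=1/(1+\gamma)$. With equal gains, integrate the exponential powers in decoding order (compare [9], [11]). A specified ordered list of $r$ packets out of $n$ is decoded first with probability $z^{r(n-r)+r(r-1)/2}$. Hence

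$$t(n)=\sum_{r=1}^n\frac{n!}{(n-r)!}\,z^{r(n-r)+r(r-1)/2},\qquad S(A)=\sum_{r\ge1}A^rz^{r(r-1)/2}e^{-A(1-z^r)}.\tag{3}$$

The $r$th term of $t(n)$ is at most $(nz^{(n-1)/2})^r$, so $t(n)\to0$ uniformly for $\gamma\ge1$. It follows that $C_\infty$ is attained, and that it is continuous and strictly decreasing in $\gamma$. It exceeds one at $\gamma=1$ (take $A=2$) and tends to $1/e$ as $\gamma\to\infty$. Let $\gamma_{\rm SIC}$ be the unique solution of $C_\infty=1$.

**Corollary V.1.** *Assume Rayleigh fading. Consider the following property: for every $K$, all gains, and every i.i.d. arrival law with $\sum_i\lambda_i/p_i<1$, some access vector makes the system stable.*

*(a) For the SINR receiver with any $\eta\ge0$, the property holds if and only if $\gamma\le1/(e-1)$.*

*(b) For the SIC receiver with $\eta=0$, it holds if and only if $\gamma\le\gamma_{\rm SIC}$.*

*Proof.* (a) Sufficiency follows from Theorems III.2 and III.3(a). With equal gains, $t(n)=np_1(1+\gamma)^{1-n}$ and $C_\infty=p_1(1+\gamma)/(e\gamma)$. This is less than $p_1$ when $\gamma>1/(e-1)$, so Theorem III.3(b) gives necessity.

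(b) Necessity again follows from Theorem III.3(b). For sufficiency, we first check that $t$ in (3) is unimodal.

Let $n\ge3$. In passing from $n$ to $n+1$, each term with $r<n$ is multiplied by

$$\frac{n+1}{n+1-r}\,z^r\le(r+1)2^{-r}\le1.$$

The last term is replaced by two equal terms, with combined ratio $2(n+1)z^n\le1$. Thus $t$ is nonincreasing from $n=3$ onward. Also $t(1)=1$, $t(2)=4z$ and $t(3)=3z^2+12z^3$, so $t(2)<t(1)$ implies $t(3)<t(2)$. This proves unimodality.

By the Poisson limit, $\liminf_{K\to\infty}C_K\ge C_\infty$. At $\gamma=\gamma_{\rm SIC}$, inequality (1) therefore gives $C_k\ge1$ for every $k$. Theorem III.1(c) yields $\mathcal R\supseteq\mathcal S$. Lowering $\gamma$ only enlarges $\mathcal R$, and Theorem III.3(a) completes the proof. ∎

## VI. Numerical Results

Table I evaluates Theorem III.2 at the thresholds used in [1].

**Table I.** Critical threshold and guaranteed fraction of the time sharing region for the SINR receiver.

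| $K$ | 2 | 3 | 4 | 10 | $\infty$ |
|---|---|---|---|---|---|
| $\gamma_K$ | 1 | 0.800 | 0.730 | 0.632 | 0.582 |
| $\kappa_K(0.2)=\kappa_K(0.5)$ | 1 | 1 | 1 | 1 | 1 |
| $\kappa_K(1.2)$ | 0.917 | 0.815 | 0.773 | 0.710 | 0.674 |
| $\kappa_K(2)$ | 0.750 | 0.667 | 0.633 | 0.581 | 0.552 |

*At thresholds $0.2$ and $0.5$, random access supports the whole time sharing region for any number of aggregators at any locations.* For $1/(e-1)<\gamma\le1$, this is true for two aggregators but fails in large networks with equal gains.

Numerical maximization of (3) gives $C_\infty\approx1.22$ at $\gamma=1.2$, $C_\infty\approx0.80$ at $\gamma=2$, and $\gamma_{\rm SIC}\approx1.49$. In the absence of noise, SIC therefore moves the critical threshold from about $-2.35$ dB to about $1.7$ dB.

## VII. Conclusions and Future Directions

We obtained throughput guarantees for random access that are uniform over node locations and traffic splits. For receivers satisfying (R1) and (R2) and fading that is log-concave in decibels, equal mean powers are the worst case for Poisson populations. Under unimodality, they also determine the guaranteed sum throughput of $K$ nodes. For the SINR receiver with Rayleigh fading, the two-node threshold of one becomes $\gamma_K$, which tends to $1/(e-1)$.

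For fixed $K$, our sharpness statements concern the throughput region, and we do not determine the full stability region. It remains open whether unimodality can be removed from Theorem III.1(c). Other directions are the SINR receiver with $\gamma<1$ under fading outside (F2), and receivers with several antennas.

## Appendix A: Proof of Theorem III.3

*(a)* We use a dominant system [4], in which empty nodes send dummy packets. Couple it to the original system through the same arrivals, access variables and powers. By (R1), whenever node $i$ succeeds in the dominant system, it also succeeds in the original one if it has a packet. The comparison of queue lengths follows by induction.

The dominant queue has i.i.d. Bernoulli service of rate $T_i>\lambda_i$, so it is stable. Equating stationary second moments before and after a slot gives its mean length,

$$\frac{\mathbb EA_i^2+\lambda_i-2\lambda_i^2}{2(T_i-\lambda_i)}.$$

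Little's law gives the delay bound.

*(b)* Let $\bar t=\sup_nt(n)$, and choose $\varepsilon>0$ with $\lambda(1-\varepsilon)>C_\infty+\varepsilon\bar t$. Put $V=\{i:\alpha_i>\varepsilon\}$.

Suppose $|V|\le\varepsilon K$. In any state, the number of transmitters outside $V$ is a sum of independent Bernoulli variables with parameters at most $\varepsilon$. Such a sum is within total variation distance $\varepsilon$ of the Poisson law with the same mean [15]. By (R1), these nodes deliver at most $C_\infty+\varepsilon\bar t$ packets per slot in expectation. They receive at least $\lambda(1-\varepsilon)$. Their total backlog has bounded increments and uniformly positive drift, so it tends to infinity.

Suppose $|V|>\varepsilon K$. While all queues in $V$ are nonempty, (R1) bounds the departure probability of each by

$$\frac{S_{|V|}(\varepsilon)}{\varepsilon|V|}.$$

Since $t(n)\to0$, this is less than $\min\{\lambda,1\}/(2K)$ for large $K$, uniformly in $\alpha$. In particular, with positive probability every queue in $V$ has an arrival and none has a departure. Hence they all exceed any given level simultaneously with positive probability.

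Each of these queues has uniformly positive drift until one of them empties. From a sufficiently high level, Azuma's inequality and a union bound show that they all tend to infinity with positive probability. In both cases the system is not stable. ∎

## Appendix B: Proof of Lemma IV.1

Write the log-powers as $Y_i=\theta_i+\log H_i$, and let $f$ be the density of $\log H_i$. Order them as $Y_{(1)}>\dots>Y_{(n)}$. Put $Z_r=Y_{(r)}-Y_{(r+1)}$ for $r<n$, and $Z_n=Y_{(n)}$. The number of decoded packets is a bounded function $D(Z)$. By (R2), it is nondecreasing in each coordinate.

Call $V$ an *upper set* if $\theta_i\ge\theta_j$ whenever $i\in V$ and $j\notin V$. Any $\theta$ with all $\theta_i\ge\log g_0$ is reached from the constant vector $\log g_0$ by successively adding constants on upper sets. It suffices to show that $\mathbb ED(Z)$ is nondecreasing in $h$ when $h\ge0$ is added on an upper set $V$.

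Average $D(z+\varepsilon v)$ over $v$ with a smooth density supported in $(0,1)^n$. The result is smooth, nondecreasing and Lipschitz, and it converges to $D$ almost everywhere as $\varepsilon\to0$. Since $Z$ has a density, we may assume that $D$ has these properties.

Let $\chi_r$ indicate that the packet of rank $r$ belongs to $V$, and put $\chi_{n+1}=0$. Then

$$\frac d{dh}\mathbb ED(Z)=\sum_{r=1}^n\mathbb E\big[\partial_rD(Z)\,(\chi_r-\chi_{r+1})\big].\tag{4}$$

The term $r=n$ is nonnegative.

For $r<n$, condition on the ordered values $y_1>\dots>y_n$, and let $\theta$ denote the shifted vector. An assignment $\pi$ of packets to ranks has probability proportional to $\prod_lf(y_l-\theta_{\pi(l)})$. For $i\in V$ and $j\notin V$, log-concavity gives

$$f(y_r-\theta_i)\,f(y_{r+1}-\theta_j)\ge f(y_r-\theta_j)\,f(y_{r+1}-\theta_i).$$

Indeed, the two pairs of arguments have the same sum, and the left pair lies between the right pair.

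Swapping ranks $r$ and $r+1$ is a bijection from assignments with $\chi_r-\chi_{r+1}=-1$ to those with $\chi_r-\chi_{r+1}=1$. By the last inequality, it does not decrease their probabilities. Thus $\mathbb E[\chi_r-\chi_{r+1}\mid Z]\ge0$, and (4) is nonnegative. ∎

## Appendix C: Proof of Lemma IV.3

Call a configuration *regular* if every $\partial_jF$ is nonnegative on the box $[0,\alpha]$. Call it *tight* if, in addition, $\partial_jF(\alpha)=0$ for some $j$. Both classes are compact, and $\alpha=0$ is regular. Let $\kappa^*$ be the minimum of $F$ over tight configurations with at most $K$ nodes, with $\kappa^*=\infty$ if there are none.

We first establish a continuation property.

**(P1)** *A continuous path of configurations that starts at a regular one, and along which $F<\kappa^*$, stays regular.*

At a regular configuration with $F<\kappa^*$, every point of the box is regular and has $F<\kappa^*$. None is tight, so all partial derivatives are strictly positive on the box. Regularity is therefore both open and closed along the path.

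Suppose $\kappa^*\ge\kappa$. Applying (P1) to segments from $0$ shows that every point of $U_\nu$, and hence of its closure, is regular. For $\alpha\in\partial U_\nu$, the maximum of $F$ on $[0,\alpha]$ is $\kappa$, and regularity places it at $\alpha$. This is (i).

Now suppose $\kappa^*<\kappa$. Choose a tight configuration with $F=\kappa^*$ and with the fewest nodes, say $k$. A single node is never tight, so $k\ge2$. Minimality gives a second property.

**(P2)** *Let a $k$-node configuration be regular with $F(\alpha)\le\kappa^*$. If $\beta\le\alpha$ and $\beta_l=0$, then $\partial_jF(\beta)>0$ for all $j\ne l$.*

Otherwise, deleting node $l$ from $\beta$ would give a tight configuration with fewer nodes and $F\le\kappa^*$. Note also that every coordinate of such an $\alpha$ is less than one, since a lone packet succeeds with probability greater than $\kappa$.

*A second derivative vanishes.* Let $\partial_nF=0$ at the chosen configuration. Increasing $\alpha_n$ changes neither $F$ nor $\partial_nF$. Raise it to the largest value at which the configuration is regular. This value is less than one.

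Each $\partial_iF$ is multi-affine, so its minimum on a box is attained at a vertex. By maximality of $\alpha_n$, some $\partial_iF$ vanishes at a vertex and becomes negative there when $\alpha_n$ increases. Necessarily $i\ne n$. By (P2), this vertex agrees with $\alpha$ in every coordinate other than $i$. Hence

$$\partial_iF(\alpha)=\partial_nF(\alpha)=0,\qquad\partial_i\partial_nF(\alpha)<0.$$

Property (P2) also shows that all coordinates of $\alpha$ are positive.

*All derivatives vanish.* Suppose $\partial_jF(\alpha)>0$ for some $j$. Choose $L>0$ with $L\,\partial_i\partial_nF-\partial_j\partial_nF<0$ at $\alpha$. Consider the path $\alpha-\varepsilon e_j+he_i$ for $0\le h\le L\varepsilon$, where $e_i$ and $e_j$ are unit vectors. It starts at a regular point. For small $\varepsilon$ it stays in the cube and satisfies

$$F=\kappa^*-\varepsilon\,\partial_jF(\alpha)+O(\varepsilon^2)<\kappa^*.$$

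At its endpoint,

$$\partial_nF=\varepsilon\,(L\,\partial_i\partial_nF-\partial_j\partial_nF)(\alpha)+O(\varepsilon^2)<0.$$

This contradicts (P1). Hence $\partial_jF(\alpha)=0$ for all $j$.

*Changing a type.* Fix any $n$, and obtain $\alpha'$ from $\alpha$ by setting $\alpha_n=0$. By (P2), $\partial_jF(\alpha')>0$ for $j\ne n$. Thus, for $0\le h<1$, the point $h\alpha'$ is regular and $F(h\alpha')<\kappa^*$.

Move the type of the silent node $n$ along a path to any other type. This leaves $F$ unchanged, so (P1) gives $\partial_nF(h\alpha')\ge0$ for the new type. Letting $h\to1$ proves (ii). ∎

## Appendix D: Proof of Lemma V.1

Put $m=K-1\ge2$, so that $(1+1/m)^m=1+1/\gamma$, and put $\sigma=0.11$. We will use

$$\frac9{16}<\gamma\le\frac45,\qquad\gamma(1-\gamma^2)<4\sigma,\qquad\frac{1+1/m}2-\gamma^2\ge\sigma.\tag{5}$$

The first bound follows from $1/(e-1)<\gamma\le\gamma_3$, and the second from $\gamma(1-\gamma^2)\le2/(3\sqrt3)$. The third is immediate for $m=2,3$, where $\gamma=4/5$ and $27/37$. For $m\ge4$, the first four binomial terms give $1/\gamma\ge5/3-1/m$. The function $(1+\mu)/2-(5/3-\mu)^{-2}$ is concave and exceeds $\sigma$ at $\mu=0$ and $\mu=1/4$, which covers these $m$.

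### 1) Reformulation

Let

$$\Lambda(y)=\prod_j\varphi_j(y),\qquad\tau(dg)=\sum_j\alpha_j\frac{\Lambda(g)}{\varphi_j(g)}\,\nu_j(dg).$$

By (2), the total throughput $F$ is the mass of $\tau$, and

$$M(y)=\Lambda(y)-\int\frac{\gamma y}{g+\gamma y}\,\tau(dg).$$

Since $M(1)=0$, the measure

$$\rho(dg)=\frac{\gamma}{g+\gamma}\,\frac{\tau(dg)}{\Lambda(1)}$$

is a probability measure. Let $\bar g$ be its mean, and write

$$\xi=\xi(g)=\frac g{g+\gamma},\qquad\bar\xi=\xi(\bar g),\qquad u=\frac{g+\gamma}{1+\gamma g}\le1.$$

Then $F=\Lambda(1)(1+\bar g/\gamma)$, and

$$\frac{M(y)}{\Lambda(1)}=\frac{\Lambda(y)}{\Lambda(1)}-\int\frac{\rho(dg)}{1+\xi(g)(1/y-1)}.\tag{6}$$

Put $B=\sum_j(1/\varphi_j(1)-1)$. There are at most $m$ terms, so the arithmetic–geometric mean inequality gives $1/\Lambda(1)\le(1+B/m)^m$. It therefore suffices to prove

$$B\le m\big((1+\bar g/\gamma)^{1/m}-1\big).\tag{7}$$

### 2) Consequences of $M\ge0$

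Define

$$Q(dg)=\sum_j\frac{\alpha_j}{\varphi_j(1)}\,\frac{\gamma g}{(1+\gamma g)^2}\,\nu_j(dg).$$

Its mass is $\Lambda'(1)/\Lambda(1)$, and $B=\int(1+\gamma g)\,dQ$. The contribution of node $j$ to $Q$ is $\xi u^2/R_j(g)$ times its contribution to $\rho$, where

$$R_j(g)=\prod_{i\ne j}\frac{\varphi_i(g)}{\varphi_i(1)}.$$

Each $\varphi_i$ is nondecreasing. Using also (6), $M\ge0$, Jensen's inequality and $\int\xi\,d\rho\le\bar\xi$, we get for $g\in[g_*,1]$

$$1\ge R_j(g)\ge\frac{\Lambda(g)}{\Lambda(1)}\ge\frac1{1+\bar\xi(1/g-1)}.$$

Consequently $dQ=\xi\ell\,d\rho$ for a function $\ell$ with

$$u^2\le\ell(g)\le u^2\big(1+\bar\xi(1/g-1)\big).\tag{8}$$

If $g_*<1$, the hypotheses give $M'(1)\le0$. By (6), this means $\int dQ\le\int\xi\,d\rho$. If $g_*=1$, the same inequality holds because $\ell=1$. Splitting $1+\gamma g=(1+\gamma\bar g)+\gamma(g-\bar g)$, we obtain

$$B\le\int\psi\,d\rho+\int\gamma\xi(\ell-1)(g-\bar g)\,d\rho,\tag{9}$$

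where

$$\psi(g)=(1+\gamma g)\xi=\gamma g+(1-\gamma^2)\xi.$$

The tangent to $\psi$ at $\bar g$ exceeds $\psi$ by exactly

$$J(g)=\frac{\gamma(1-\gamma^2)(g-\bar g)^2}{(\bar g+\gamma)^2(g+\gamma)}.$$

Hence $\int\psi\,d\rho=\psi(\bar g)-\int J\,d\rho$.

### 3) A pointwise inequality

We show that (8) implies

$$\gamma\xi(\ell-1)(g-\bar g)\le J(g)+\sigma\bar\xi^2(1-g).\tag{10}$$

Both cases use the identity $1-u^2=(1-\gamma^2)(1-g^2)/(1+\gamma g)^2$.

*Case $g\ge\bar g$.* Put $r=\bar\xi/\xi\in(0,1]$ and $v=\gamma^2+\gamma-1+\gamma^2g$. Then

$$\gamma\xi(g-\bar g)=\xi^2(1-r)(g+\gamma)(\bar g+\gamma),\qquad J=(1-\gamma^2)(1+g/\gamma)\,\xi^2(1-r)^2.$$

The upper bound in (8) reads

$$\ell-1\le\frac{1-g}{(1+\gamma g)^2}\Big[rv-(1-r)(1-\gamma^2)(1+g)\Big].$$

If the bracket is nonpositive, (10) is clear. Otherwise $v>0$. Since $(g+\gamma)(\bar g+\gamma)\le(1+\gamma g)^2$, it suffices to show

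$$(1-g)\,v\,r(1-r)\le\sigma(1-g)r^2+(1-\gamma^2)(2+g/\gamma-g^2)(1-r)^2.$$

As $2+g/\gamma-g^2\ge2$, the arithmetic–geometric mean inequality reduces this to $(1-g)v^2\le8\sigma(1-\gamma^2)$. Because $\gamma\le4/5$,

$$(1-g)v^2\le(1-g)(0.44+0.64g)^2\le\frac4{27}\cdot\frac{1.08^3}{0.64}=0.2916<0.3168\le8\sigma(1-\gamma^2).$$

*Case $g\le\bar g$.* Put $\delta=\bar g-g$ and

$$W=\frac{g(1-g^2)(\bar g+\gamma)^2}{(1+\gamma g)^2}.$$

The lower bound in (8), together with (5), gives

$$\gamma\xi(1-\ell)\delta-J\le\frac{\gamma(1-\gamma^2)(W\delta-\delta^2)}{(g+\gamma)(\bar g+\gamma)^2}\le\frac{\sigma W^2}{(g+\gamma)(\bar g+\gamma)^2}.$$

It remains to show $(W/\bar g)^2\le(g+\gamma)(1-g)$. The function $(\bar g+\gamma)^2/\bar g$ is convex, so we need only check $\bar g=g$ and $\bar g=1$.

At $\bar g=g$, the claim reduces to $u^3(1+g)^2(1-g)\le1+\gamma g$. This follows from $u^3(2-u)\le1$ and

$$(1+g)^2(1-g)\le1+g-g^2\le1+\gamma g+(1-\gamma)(1-g)=(1+\gamma g)(2-u).$$

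At $\bar g=1$, the bound $(1+\gamma)/(1+\gamma g)\le2/(1+g)$ gives

$$W\le\frac{4g(1-g)}{1+g}\le2\sqrt g\,(1-g).$$

The claim then follows from $3g-4g^2\le9/16<\gamma$. This proves (10).

### 4) Completion

Integrating (10) and substituting in (9) gives

$$B\le\psi(\bar g)+\sigma\bar\xi^2(1-\bar g).\tag{11}$$

For $y\in[0,1]$ put $x=\xi(y)$. Then

$$1+y/\gamma=\frac1{1-x},\qquad\psi(y)=x+\frac{\gamma^2x^2}{1-x},\qquad 1-y=1-\frac{\gamma x}{1-x}.$$

Write $m((1-x)^{-1/m}-1)=\sum_{n\ge1}h_nx^n$. Here $h_1=1$, $h_2=(1+1/m)/2$, and $h_{n+1}/h_n=(n+1/m)/(n+1)<1$. Therefore

$$m\big((1+y/\gamma)^{1/m}-1\big)-\psi(y)-\sigma x^2(1-y)=x^2\sum_{n\ge0}d_nx^n,\tag{12}$$

where $d_0=h_2-\gamma^2-\sigma$ and $d_n=h_{n+2}-\gamma^2+\sigma\gamma$ for $n\ge1$.

By (5), $d_0\ge0$, and $d_1>d_2>\cdots$. The left side of (12) vanishes at $y=1$, by the definition of $\gamma_K$. Hence there is an $N\ge0$ with $d_n\ge0$ for $n\le N$ and $d_n<0$ for $n>N$.

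The function $\sum_nd_nx^{n-N}$ is then nonincreasing on $(0,\xi(1)]$ and vanishes at the right endpoint. So (12) is nonnegative for all $y\in[0,1]$. Taking $y=\bar g$ and using (11) proves (7). ∎
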